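# Response Times of Parameterized Asynchronous Shared-Memory Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how slowly a parameterized system can respond. The system consists of a leader and $k$ anonymous contributors that share a read/write register with $m$ values and have no locks. Let $K(k)$ be the worst-case number of leader steps between a request and its grant, and assume that $K(k)$ is finite for every $k$. We show that $K$ is $O(k^{m-1})$ when all processes are finite-state, is bounded by a polynomial when only the leader has a stack, and is bounded by a primitive recursive function when all processes have stacks.

None of these three statements can be improved. The exponent $m-1$ is attained, every polynomial degree occurs with three register values, and pushdown contributors reach every finite level of the fast-growing hierarchy with a one-bit register. We also show that, for pushdown processes, it is decidable whether $K(k)$ is finite for every $k$.

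## 1 Introduction

We consider the *non-atomic networks* of Hague [6] and of Esparza, Ganty and Majumdar [3]. One *leader* and $k$ identical *contributors* communicate through a register with $m$ values. A process can read or write the register, but it cannot do both in one step. Durand-Gasselin, Esparza, Ganty and Majumdar [2] proved that liveness is decidable for such networks, whether the processes are finite-state machines (FSMs) or pushdown machines (PDMs). To explain why the problem does not simply reduce to safety, they observed that the time needed to grant a request can depend on $k$. We ask how it can depend on $k$.

Let $K(k)$ be that time in the worst case, measured in steps of the leader. Call the network *bounded* if $K(k)$ is finite for every $k$. Define the fast-growing functions by $F_0(b)=b+1$ and $F_{d+1}(b)=F_d^{\,b+1}(b)$. Each $F_d$ is primitive recursive, and every primitive recursive function is eventually below some $F_d$. Our answer is the following table, where $n$ is polynomial in the size of the machines.

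| Leader | Contributor | Every bounded network has | Some bounded network has |
|---|---|---|---|
| FSM | FSM | $K(k)=O(k^{m-1})$ | $K(k)=\Theta(k^{m-1})$, for any $m\ge2$ |
| PDM | FSM | $K(k)=O(k^{n^2})$ | $K(k)=k^d$, for any $d$, with $m=3$ |
| FSM or PDM | PDM | $K(k)\le F_{n^2}(19nk)$ | $K(4b+2)\ge F_d(b)$, for any $d\ge 1$, with $m=2$ |

We also prove that boundedness is decidable in all these cases.

The upper bounds assume neither termination nor fairness. They do depend on non-atomicity. With an atomic read-write operation, a pushdown leader can use finite-state contributors as an exact counter and run a binary recursion of depth $k$. With pushdown contributors it can elect one of them and simulate a Turing machine, so that $K$ can exceed any given computable function.

The last row contrasts with the Reduction Theorem of [2], by which a pushdown contributor can be replaced with a finite-state restriction without changing the answer to any liveness question about the leader. In our examples, this replacement reduces the response time from level $F_d$ to linear.

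The main tool is a decomposition of executions. We cut a derivation tree of the execution into pieces, each of which is either a single step or highly repetitive. If a counted step lies in a repetitive piece, then a fixed number of contributors can sustain arbitrarily many repetitions of all these pieces at once. So $K(k)$ is at most the number of pieces. For finite-state contributors, $O(k)$ repetitions per piece suffice. Pushdown contributors carry information from one piece to another, and the number of repetitions must then exceed the number of pieces. This difference separates the polynomial bound from the primitive recursive one.

*Related Work.* For non-atomic networks, safety is studied in [3, 6, 10]. Fortin, Muscholl and Walukiewicz [5] showed that liveness is PSPACE-complete for PDMs, and Chini, Meyer and Saivasan [1] gave fine-grained algorithms for FSMs. These results are about the complexity of decision problems, and do not address the growth of $K$. Our Covering Lemma restates the stuttering and distribution arguments of [2] for finite words. Our witnesses extend the supported loops of [5] to several loops linked through stacks. Jacobs, Sakr and Zimmermann [8] prove cutoffs for the existence of response bounds in finite-state guarded and token-passing systems.

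Growth rates have been studied for vector addition systems with states (VASS). A connected VASS has termination time either polynomial, of degree at most exponential in the dimension, or at least exponential [14]. Higher levels are treated in [9]. A finite-state network is a VASS with one counter per contributor state, but our degree bound depends only on the register. Our fast-growing contributor adapts the weak computers of Leroux, Praveen, Schnoebelen and Sutre [12]. Their systems go beyond the primitive recursive functions with one stack and a few counters, which bounded networks cannot do with $k+1$ stacks.

The decomposition uses greedy factorizations in the style of Hébrard [7]. Refining an object until its parts can be pumped is familiar from VASS reachability [13], and we bound the refinement by a standard argument on controlled descending sequences [4].

## 2 Formal Model: Non-Atomic Networks with Ticks

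### 2.1 Networks and response time

Fix a set $\mathcal G$ of $m\ge1$ values. The contributor and leader alphabets are
$$\Sigma_C=\{r_c(g),w_c(g)\mid g\in\mathcal G\},\qquad \Sigma_D=\{r_d(g),w_d(g)\mid g\in\mathcal G\}\cup\{\checkmark\},$$
and $\Sigma$ is their union. A read or write of $g$ has *value* $g$. The *tick* $\checkmark$ has no value and does not access the register. We write $\mathrm{val}(w)$ for the set of values in a word $w$, and $|w|_\checkmark$ for its number of ticks. Subwords are scattered subwords.

A *network* consists of a leader machine $D$ over $\Sigma_D$ and a contributor machine $C$ over $\Sigma_C$. Their sets of finite traces $L(D)$ and $L(C)$ are prefix-closed. They are regular for FSMs and context-free for PDMs. FSMs have no silent moves, and their state sets are denoted $Q_D$ and $Q_C$. When we specify a machine by an expression or a grammar, its traces are the prefixes of the generated words.

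A *history* is a word of $\Sigma^*$ whose projection onto $\Sigma_D$ belongs to $L(D)$, and in which every read has the value of the last preceding write. In particular, such a write must exist. The set $H$ of histories is effectively context-free. A *$k$-execution* is a history whose contributor positions can be partitioned into $k$ possibly empty traces of $C$.

**Definition 1.** For $k\ge1$, the *response time* $K(k)$ is the supremum of $|w|_\checkmark$ over all $k$-executions $w$. The network is *bounded* if $K(k)<\infty$ for every $k$.

To measure the delay between a request and its grant, compose the leader with a monitor that chooses a request and ticks after each leader action until the grant. Ticks can equally count visits to the accepting states of a Büchi automaton.

A bounded network has no run with infinitely many ticks. The converse fails for PDMs, as the leader $\{w_d(0)^t\checkmark^t\mid t\ge0\}$ shows. So boundedness is not the liveness problem of [2].

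### 2.2 Witnesses of unboundedness

A *placement* of $v\in\Sigma_C^*$ in $w\in\Sigma^*$ is a strictly increasing map from positions of $v$ to positions of $w$ that preserves values. We write $v\preceq w$ if one exists. A placement *covers* a position of $w$ if it maps to it a position carrying the same letter.

**Lemma 1 (Covering Lemma).** *Let $w\in H$. If $k$ placements of traces of $C$ together cover all contributor positions of $w$, then $K(k)\ge|w|_\checkmark$.*

*Proof.* Use one contributor per placement, and go through the positions of $w$ in order. First let the leader, or one covering contributor, execute the letter at the current position. Then let every other contributor execute the action placed there, if any. These actions carry the value that is now in the register, so they are enabled and leave it unchanged. ∎

A *scheme* is an expression $\sigma=x_0[u_1]x_1\cdots[u_r]x_r$ with $x_i,u_j\in\Sigma^*$. We call $[u_j]$ *bracket $j$*, and put
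$$\sigma(t)=x_0u_1^tx_1\cdots u_r^tx_r,\qquad x_{i..j}=x_ix_{i+1}\cdots x_j .$$

**Definition 2.** A *supplier* of $a\in\Sigma_C$ for bracket $j$ is a tuple of words $(y_0,y,y_1,z)$ such that $y_0y^ty_1z^t\in L(C)$ for all $t$, the word $z$ contains $a$, $\mathrm{val}(z)\subseteq\mathrm{val}(u_j)$, and one of the following holds:

- (S1) $y=\varepsilon$ and $y_0y_1\preceq x_{0..j-1}$.
- (S2) For some bracket $i<j$, we have $\mathrm{val}(y)\subseteq\mathrm{val}(u_i)$, $y_0\preceq x_{0..i-1}$ and $y_1\preceq x_{i..j-1}$.

Intuitively, in (S1) a contributor runs a loop during bracket $j$. In (S2) it fills its stack during bracket $i$ and empties it during bracket $j$.

**Definition 3.** A scheme $\sigma$ is a *witness* if:

- (W1) $\sigma(t)\in H$ for all $t$, and some bracket contains a tick.
- (W2) For each $a\in\Sigma_C$ occurring in $\sigma$, there is $va\in L(C)$ such that $v$ has a placement in $\sigma(1)$ before the first $a$.
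- (W3) Each contributor letter of each bracket has a supplier for that bracket.

**Lemma 2 (Witness Lemma).** *A network that has a witness is not bounded.*

A supplier may produce its letter more slowly than the bracket requires, but only by a constant factor. A constant number of staggered copies makes up the difference. This proof, and the others omitted from the main text, are in the Appendix.

## 3 Bounded (FSM, FSM)-Networks Respond in Time $O(k^{m-1})$

**Theorem 1.** *If $D$ and $C$ are FSMs and the network is bounded, then $K(k)=O(k^{m-1})$. For every $m\ge2$, some such network has $K(k)=\Theta(k^{m-1})$.*

*Proof.* Fix a $k$-execution and the runs of its processes. Let $f(j)$ be the largest number of ticks in an interval containing at most $j$ values.

We have $f(1)\le|Q_D|$. Otherwise the leader ticks twice from the same state within an interval with at most one value. It can then repeat that loop on its own forever.

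Now take an interval $I$ whose set of values $V$ has size $j\ge2$. A position is *early* if it is among the first $k|Q_C|+1$ occurrences in $I$ of some contributor letter. Removing the early positions leaves at most $2m(k|Q_C|+1)+1$ segments. Cut each segment, from the left, into shortest blocks containing all of $V$, followed by a remainder. The last letter of a block is not a tick, so each block and each remainder has at most $f(j-1)$ ticks.

Suppose that more than $m|Q_D|$ blocks of one segment contain a tick. Two of them end with the same leader state and register value. Let $u$ be the factor between these two ends, and $x_0$ the prefix of the execution before $u$. Then $\mathrm{val}(u)=V$, and the scheme $x_0[u]$ satisfies (W1) and (W2).

Every contributor letter $a$ of $u$ has $k|Q_C|+1$ early occurrences, all in $x_0$. Two of them are executed by the same contributor from the same state. The loop between them gives a supplier of type (S1). So $x_0[u]$ is a witness, contradicting Lemma 2. Therefore
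$$f(j)\le\big(2m(k|Q_C|+1)+1\big)\,\big(m|Q_D|+1\big)\,f(j-1),$$
and $f(m)=O(k^{m-1})$.

For the lower bound let $\mathcal G=\{1,\dots,m\}$ and
$$D=\big(r_d(2)\,w_d(1)\,\checkmark\big)^*,\qquad C=w_c(m)+\sum_{j=2}^{m-1}\big(r_c(j+1)\,w_c(j)\big)^* .$$
The value $m$ is written at most $k$ times. For $2\le j<m$, each contributor writes $j$ at most once per write of $j+1$. Each tick needs a new write of $2$. So $K(k)\le k^{m-1}$.

Conversely, assign $q=\lfloor k/(m-1)\rfloor$ contributors to each summand. After a write of $j+1$, all $q$ writers of $j$ read it. They then write $j$ one at a time, and each write is followed recursively by the same procedure, or by a round of the leader if $j=2$. This yields $q^{m-1}$ ticks. ∎

## 4 Bounded (PDM, FSM)-Networks Respond in Polynomial Time

Sections 4.1 and 4.2 apply to arbitrary PDMs $D$ and $C$. Fix grammars in Chomsky normal form for $H\setminus\{\varepsilon\}$ and $L(C)\setminus\{\varepsilon\}$, with disjoint sets of variables and no useless variables. Let $n$ be $|\Sigma|$ plus the total number of variables. Note that $n\ge6$.

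### 4.1 The Decomposition Lemma

Fix a nonempty $k$-execution $w$. Fix a derivation tree $T$ of $w$ in the grammar for $H$, and a derivation tree for the trace of each contributor that moves. We view all these trees as binary trees labelled by variables, whose leaves are positions of $w$.

The *type* $\tau(I)$ of an interval $I$ consists of the letters occurring in $I$ and the labels of all nodes, in any of the trees, whose leaves all lie in $I$. Clearly $J\subseteq I$ implies $\tau(J)\subseteq\tau(I)$. A nonempty interval is *$\theta$-rich* if it contains $\theta$ disjoint subintervals of its own type.

A *piece* is a set of nodes of $T$ of one of three kinds. Its leaves form one or two intervals, called its *windows*.

- A *point* is a single leaf.
- A *subtree* consists of an internal node and all its descendants. It is $\theta$-rich if its window is.
- A *context* $(p,q)$, where $p$ is a proper ancestor of $q$, consists of the nodes at or below $p$ that are not at or below $q$. It has a left and a right window, one of which may be empty. It is $\theta$-rich if the path from $p$ to $q$ contains nodes $p_0,\dots,p_\theta$, in this order, such that every $(p_{i-1},p_i)$ has the same left and right types as $(p,q)$.

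A *decomposition* is a set of pairwise disjoint pieces containing all leaves. It is $\theta$-rich if all its subtrees and contexts are. The nonempty windows of its subtrees and contexts are called *large*. In a $\theta$-rich decomposition every large window is a $\theta$-rich interval.

**Lemma 3 (Decomposition Lemma).**

*(a) For every $\theta\ge1$ there is a $\theta$-rich decomposition with at most $(3\theta)^{n^2}$ pieces.*

*(b) For some $B\le F_{n^2}(19nk)$ there is a $6nkB$-rich decomposition with $B$ pieces.*

### 4.2 From decompositions to schemes

Extend the grammar for $H$ with a rule $X\to[u]X[v]$ for every derivation $X\Rightarrow^*uXv$ of the original grammar with $u,v\in\Sigma^*$. Call the generated schemes *derivable*. Every derivable scheme satisfies $\sigma(t)\in H$ for all $t$.

**Lemma 4.** *Given an $n$-rich decomposition, there is a derivable scheme satisfying (W2) whose nonempty brackets can be assigned to the large windows so that the following hold.*

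1. *Each large window owns at least one bracket, and each of its brackets has exactly the letters of the window.*
2. *If $I$ owns bracket $j$, then every subword $v\in\Sigma_C^*$ of $w$ that ends no later than $I$ satisfies $v\preceq x_{0..j-1}$.*
3. *If moreover an earlier window $I'$ owns bracket $i$, then $i<j$, and every such $v$ that starts no earlier than $I'$ satisfies $v\preceq x_{i..j-1}$.*

If $w$ has more ticks than the decomposition has pieces, then some tick lies in a large window, and the scheme also satisfies (W1). To obtain a witness it then remains to find suppliers.

### 4.3 The polynomial bound

**Theorem 2.** *If $D$ is a PDM, $C$ is an FSM and the network is bounded, then $K(k)=O(k^{n^2})$. For every $d$, some such network with $m=3$ has $K(k)=k^d$.*

*Proof.* Let $\theta=\max(n,k|Q_C|+1)$, and suppose that a $k$-execution has more than $(3\theta)^{n^2}$ ticks. Lemmas 3(a) and 4 give a scheme satisfying (W1) and (W2).

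A contributor letter $a$ of a large window occurs there at least $\theta$ times. So some contributor executes it twice from the same state within the window. Let $y_0$ be its trace before the first of these occurrences, and $z$ its trace from the first up to, but excluding, the second. By Lemma 4, $(y_0,\varepsilon,\varepsilon,z)$ is a supplier of $a$ for the brackets of the window. So the scheme is a witness, contradicting Lemma 2.

For the second claim let $C=(r_c(2)\,w_c(1))^*$, and let $D$ be given by the start variable $R_d$ and the rules
$$R_0\to\checkmark,\qquad R_i\to w_d(2)\,P_i,\qquad P_i\to\varepsilon\mid w_d(0)\,r_d(1)\,P_i\,R_{i-1}\qquad(1\le i\le d).$$
A call of $R_i$ executes $w_d(2)\,(w_d(0)r_d(1))^j$ and then calls $R_{i-1}$ exactly $j$ times. During $(w_d(0)r_d(1))^j$ the register never holds $2$, so each contributor writes at most once. Hence $j\le k$. We get $j=k$ in every call by letting all contributors read the $2$ and then write one at a time. ∎

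## 5 Bounded (PDM, PDM)-Networks Respond in Primitive Recursive Time

### 5.1 The upper bound

A pushdown contributor can repeat a letter many times without being in a loop, because it may be emptying its stack. The next lemma shows that, in a sufficiently rich window, this can only happen if the stack was filled in an earlier large window.

Let $S$ be the start variable of the contributor's grammar. A supplier is *grammatical* if there is a variable $Z$ with $S\Rightarrow^*y_0Z\gamma$ for some $\gamma$, and one of the following holds:

- (G1) $y=y_1=\varepsilon$ and $Z\Rightarrow^*zZ\gamma'$ for some $\gamma'$.
- (G2) $Z\Rightarrow^*yZz$ and $Z\Rightarrow^*y_1$.

Since $L(C)$ is prefix-closed, either condition implies $y_0y^ty_1z^t\in L(C)$ for all $t$.

**Lemma 5 (Supplier Lemma).** *If a decomposition with $B$ pieces is $6nkB$-rich, then the scheme of Lemma 4 satisfies (W3), with grammatical suppliers.*

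**Theorem 3.** *If $D$ and $C$ are PDMs and the network is bounded, then $K(k)\le F_{n^2}(19nk)$ for every $k\ge1$.*

*Proof.* Given a $k$-execution with more ticks, Lemmas 3(b), 4 and 5 produce a witness. This contradicts Lemma 2. ∎

### 5.2 One bit reaches every level

**Theorem 4.** *For every $d\ge1$ there is a bounded network with $m=2$, a fixed FSM leader and a PDM contributor of size $O(d)$, such that $K(4b+2)\ge F_d(b)$ for all $b\ge0$.*

*Proof.* Abbreviate $\mathsf r=r_c(0)\,r_c(1)$ and $\mathsf w=w_c(0)\,w_c(1)$. The leader is $(r_d(0)\,r_d(1)\,\checkmark)^*$. The contributor executes leftmost derivations from $P_{d-1}$ in the grammar
$$E\to\varepsilon\mid\mathsf r\,E\,\mathsf w\mathsf w,\qquad P_0\to\mathsf w\mathsf w\mid\mathsf r\,P_0\,\mathsf w,\qquad P_{i+1}\to E\,P_i\mid\mathsf r\,P_{i+1}\,P_i .$$

*The network is bounded.* An infinite run of $E$ or $P_0$ executes $\mathsf r^\omega$. An infinite run of $P_{i+1}$ either applies the second rule forever, or stays forever inside $E$ or inside one of finitely many calls of $P_i$. By induction, every infinite run of a contributor ends in $\mathsf r^\omega$.

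So in an infinite run with $k$ contributors, the register is eventually constant. But some process moves infinitely often, and hence reads both values infinitely often. Thus there is no infinite run, and $K(k)$ is finite by König's lemma.

*The network is slow.* A *relay from $c_0$ to $c_\ell$* is a word
$$\mathsf r^{c_0}\mathsf w^{c_1}\ \mathsf r^{c_1}\mathsf w^{c_2}\cdots\mathsf r^{c_{\ell-1}}\mathsf w^{c_\ell}\qquad\text{with }\ell\ge1\text{ and }c_0\le\dots\le c_\ell .$$
For every $b$, the variable $P_i$ derives a relay from $2b$ to $2F_i(b)$. This follows by induction from
$$P_0\Rightarrow^*\mathsf r^{2b}\mathsf w^{2b+2},\qquad P_{i+1}\Rightarrow^*\mathsf r^b\,E\,P_i^{\,b+1}\Rightarrow^*\mathsf r^{2b}\mathsf w^{2b}P_i^{\,b+1}.$$

Two contributors can both execute a relay once the first has read $\mathsf r^{c_0}$. In round $j$, the first writes $\mathsf w^{c_j}$ while the second reads $\mathsf r^{c_{j-1}}$. Then the second writes $\mathsf w^{c_j}$ while the first reads $\mathsf r^{c_j}$. In the last round, the second contributor's writes are instead read by another process.

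Chain $2b+1$ such pairs, starting from $c_0=0$, and let the leader read the writes of the last pair. Since $F_{d-1}^{\,b}(0)\ge b$, the number of ticks is
$$2F_{d-1}^{\,2b+1}(0)\ \ge\ F_{d-1}^{\,b+1}(b)\ =\ F_d(b).\qquad∎$$

In particular $K(6)\ge F_d(1)$, which has no primitive recursive bound in $d$. So the response time can be Ackermannian in the size of the machines with six contributors. On the other hand, replace $C$ by any FSM whose traces are traces of $C$, such as the restriction used in [2]. The network remains bounded, and Theorem 1 gives $K(k)=O(k)$.

### 5.3 Deciding boundedness

Finiteness of $K(1)$ is undecidable, because two PDMs sharing a register can simulate a Turing machine. Asking for all $k$ at once restores decidability.

**Theorem 5.** *Given PDMs $D$ and $C$, it is decidable whether the network is bounded.*

*Proof.* By Lemma 2 and the proof of Theorem 3, the network is unbounded iff some derivable scheme is a witness with grammatical suppliers.

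View schemes as words over $\Sigma$ and the two bracket symbols. For each $X$, the right-hand sides $[u]X[v]$ of the added rules form a context-free language. Hence the derivable schemes form an effectively context-free language. It suffices to show that the remaining conditions are effectively regular.

For a given variable $Z$, the words $y_0$ allowed in (G1) and (G2) form a context-free language, and so do the words $y_1$ allowed in (G2). They can be chosen independently of each other and of $(y,z)$. The words $v$ with $va\in L(C)$, used in (W2), also form a context-free language.

A placement of a word restricts to a placement of each of its subwords. So only the subword-minimal words of these languages matter. A context-free language has finitely many such words, and they are computable [11].

About $(y,z)$ we only need to know the two sets of letters. The pairs of sets that are possible for $Z$ can be computed by context-free emptiness tests.

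For a fixed word $v$, the existence of a placement between two given positions, avoiding brackets if required, is first-order definable on schemes. Hence so are (W2), (W3) with grammatical suppliers, and the presence of a tick in a bracket. These conditions therefore define an effectively regular language. We intersect it with the derivable schemes and test emptiness. ∎

The problem is PSPACE-hard by reduction from safety [3]: let the leader tick forever after an error. We leave open its exact complexity, and whether the least level $F_d$ that bounds a given network can be computed.

## 6 Appendix

### 6.1 Proofs of Section 2

*Proof (of Lemma 2, the Witness Lemma).* Choose one supplier for each contributor letter of each bracket. Let $\ell\ge1$ bound the lengths of all their words $y$ and $z$. For $t\ge1$, the history $\sigma(\ell(t+1))$ has more than $t$ ticks. We cover its contributor positions by at most $2|\sigma(\ell)|$ placements. This number does not depend on $t$, so Lemma 1 then gives $K(2|\sigma(\ell)|)=\infty$.

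First consider the contributor positions in the words $x_i$ and in the first $\ell$ copies of each $u_j$. There are at most $|\sigma(\ell)|$ of them. For any letter $a$, the prefix of $\sigma(1)$ before the first $a$ is a subword of the prefix of $\sigma(\ell(t+1))$ before any $a$. So by (W2) each of these positions can be covered by a placement of its own.

Next fix a bracket $j$, a position $e$ of $u_j$ carrying a contributor letter $a$, and an offset $s\in\{1,\dots,\ell\}$. There are at most $|\sigma(\ell)|$ such choices. Let $(y_0,y,y_1,z)$ be the chosen supplier, and write $z=z'az''$. We place the trace $y_0y^ty_1z^{t-1}z'a$ as follows.

- The word $y_0y^ty_1$ goes before the first copy of $u_j$. Under (S1) this is immediate. Under (S2), $y^t$ has at most $\ell t$ letters, and we place one letter in each copy of $u_i$.
- For $h=1,\dots,t$, the $h$-th distinguished $a$ goes to position $e$ of copy number $s+h\ell$ of $u_j$.
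- The first $z'$ goes into the first $\ell$ copies of $u_j$, one letter per copy.
- Each factor $z''z'$ between two distinguished letters has length at most $\ell-1$. It goes into the $\ell-1$ copies between them, one letter per copy.

As $s$ and $h$ vary, $s+h\ell$ takes every value from $\ell+1$ to $\ell(t+1)$. So all remaining contributor positions are covered. ∎

### 6.2 Proofs of Section 4

*Proof (of Lemma 3, the Decomposition Lemma).* Give a subtree with window $I$ the pair $(|\tau(I)|,0)$. Give a context whose two types have sizes $s\ge s'$ the pair $(s,s'+1)$. There are at most
$$\sum_{s=1}^n(s+2)=\frac{n(n+5)}2\le n^2-2$$
such pairs, since $n\ge6$. Number them from $1$ in lexicographic order, and call this number the *rank* of the piece. Points have rank $0$.

**Claim.** *A subtree or context that is not $\theta$-rich can be split into at most $3\theta$ disjoint pieces of smaller rank, which are contained in it and contain all its leaves.*

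*Subtrees.* Cut the window $I$, from the left, into shortest blocks of type $\tau(I)$, followed by a remainder of smaller type. There is at least one block, and there are fewer than $\theta$. Mark the last position of each block. Every subinterval of $I$ without marked positions has a type strictly smaller than $\tau(I)$.

The paths from the root of the subtree to the marked leaves form a tree with fewer than $\theta$ leaves and fewer than $\theta$ branching nodes. Take the marked leaves as points. For each marked leaf or branching node $q$, let $p$ be the top of the unbranched path ending in $q$. Thus $p$ is the root or a child of a branching node. Take the context $(p,q)$ if $p\ne q$. These pieces are disjoint and contain all leaves. The windows of the contexts contain no marked position, so their ranks are smaller.

*Contexts.* Let the context be $(p,q)$ and put $p_0=p$. As long as possible, let $p_i$ be the highest node below $p_{i-1}$ on the path to $q$ such that $(p_{i-1},p_i)$ has the same two types as $(p,q)$. This stops at some $p_h$ with $h<\theta$. Let $p_i'$ be the parent of $p_i$.

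Take the contexts $(p_{i-1},p_i')$ and $(p_h,q)$, omitting those whose endpoints coincide. In each of them one type has become strictly smaller and the other has not grown, so the rank is smaller. Also take the subtree or point rooted at the sibling of each of $p_1,\dots,p_h$. Its window lies inside one window of $(p,q)$, so its rank is smaller too. This gives at most $2h+1$ pieces and proves the claim.

Now start with $T$ as the only piece. While some subtree or context is not rich enough, split it. The process terminates because each piece is replaced by pieces of smaller rank.

(a) With a fixed threshold $\theta$, a piece of rank $r$ ends up as at most $(3\theta)^r$ pieces.

(b) When there are $B$ pieces, use the threshold $6nkB$. A piece that is rich enough now may have to be split later. One split leads to at most $B+18nkB\le19nkB$ pieces. We prove the following by induction on $r$:

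> Let $b\ge19nk$. Starting from at most $b$ pieces, a sequence of splits in which every split except possibly the last concerns a piece of rank at most $r$ ends with at most $F_{r+2}(b)$ pieces.

For $r=0$ there is at most one split, and $b^2\le F_2(b)$.

For $r+1$, no split before the last creates a piece of rank $r+1$. So at most $b$ of those splits concern that rank. Cutting the sequence after each of them gives at most $b+1$ sequences to which the induction hypothesis applies. The final number of pieces is therefore at most $F_{r+2}^{\,b+1}(b)=F_{r+3}(b)$.

Taking $r=n^2-2$ and $b=19nk$ proves (b). ∎

*Proof (of Lemma 4).* Let $M=|w|$ and write $\langle u\rangle$ for $u^M[u]u^M$. We modify the derivation inside each subtree and context. The pieces are disjoint, so these modifications are independent. Points are left unchanged.

*Contexts.* Two of the nodes $p_0,\dots,p_n$ given by richness have the same label $X$. The part of $T$ between them is a derivation $X\Rightarrow^*uXv$. Here $u$ is a factor of the left window containing all letters of that window, and likewise $v$ for the right window. Replace this derivation by $X\Rightarrow^*\langle u\rangle X\langle v\rangle$.

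*Subtrees.* Let $X$ be the root label and $s$ the derived word. Since $X$ belongs to the type of the window, richness gives two $X$-nodes of $T$ whose leaves lie in disjoint subintervals. Hence $X\Rightarrow^*\alpha X\beta X\gamma$, where $\alpha$ is a prefix of $s$ and $\beta,\gamma$ are factors of $s$. Apply this derivation again to the second $X$, and then expand the first and last $X$ to $s$. This gives
$$X\Rightarrow^*uXv\qquad\text{with }u=\alpha s\beta\alpha\text{ and }v=\beta s\gamma\gamma .$$
Both $u$ and $v$ have exactly the letters of $s$. Replace the subtree by a derivation of $\langle u\rangle s\langle v\rangle$.

The resulting scheme $\sigma$ is derivable. Assign each nonempty bracket to the window in which it was created. Then (1) holds.

If $[u]$ belongs to a window, every subword of that window is a subword of $u^M$. For (2) and (3), cut the given subword of $w$ along the windows. Place the parts lying in points at those points. Place the part lying in $I$ in the padding $u_j^M$ before bracket $j$. For (3), place the part lying in $I'$ in the padding $u_i^M$ after bracket $i$. Place the part lying in any other large window in any padding of that window.

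For (W2), we regard $\sigma(1)$ as $w$ with letters inserted. In a context, the first copies of $u$ and $v$ count as original. In a subtree, write $s=\alpha s'$. The new word begins with $\alpha\alpha s'$, and the first $\alpha$ and this $s'$ count as original. In both cases, every inserted letter comes after an original occurrence of the same letter.

So the first occurrence in $\sigma(1)$ of a contributor letter $a$ is original. The contributor that executes it in $w$ provides the required trace $va$. ∎

### 6.3 Proofs of Section 5

*Proof (of Lemma 5, the Supplier Lemma).* Fix a large window $I$, one of its brackets, and a contributor letter $a$ occurring in $I$. Let $\Delta$ be the set of contributor letters in $I$. By Lemma 4(1), words over $\Delta$ use only values of the bracket.

Call a node of a contributor tree *inner* if all its leaves lie in $I$, and *maximal* if it is inner and has no inner parent. Preorder the labels of inner nodes by
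$$X\ge X'\quad\text{iff}\quad X\Rightarrow^*\alpha X'\beta\ \text{ for some }\alpha,\beta\in\Delta^* .$$
Take the label of a leaf in $I$ carrying $a$, and choose a label $X$ above it that is maximal in this preorder. Then $X$ derives a word $s_a\in\Delta^*$ containing $a$. Moreover, $X'\ge X$ implies $X\ge X'$ for every label $X'$ of an inner node.

Since $X\in\tau(I)$ and $I$ is $6nkB$-rich, there are $6nkB$ inner $X$-nodes whose leaves lie in pairwise disjoint intervals. Each lies at or below a unique maximal node.

**Case 1: two of these $X$-nodes lie below the same maximal node.** Let $X'$ be its label. Then $X'$ derives a sentential form consisting of two $X$'s and letters of $\Delta$. So $X'\ge X$, and hence $X\ge X'$. Therefore $X\Rightarrow^*\alpha X\beta X\gamma$ with $\alpha,\beta,\gamma\in\Delta^*$.

Put $z=\alpha s_a\beta$, so that $X\Rightarrow^*zX\gamma$. Let $y_0$ be the contributor's trace before the first of the two $X$-nodes. Then $(y_0,\varepsilon,\varepsilon,z)$ satisfies (G1), and it satisfies (S1) by Lemma 4(2).

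**Case 2: the $6nkB$ maximal nodes are distinct.** At least $6nB$ of them belong to one contributor, and so none of these is the root of its tree. Their parents are not inner. The parents are also distinct, since a node with two inner children is inner. Either at least $3nB$ of these maximal nodes are left children, or at least $3nB$ are right children.

*Left children.* Each parent has its first leaf in $I$ and its last leaf after $I$. So each parent is an ancestor of the contributor's last position in $I$, and the parents lie on one branch. Two of them, $p$ above $p'$, have the same label $Z$.

The part of the tree between them is a derivation $Z\Rightarrow^*zZ\gamma'$. The leaves forming $z$ lie in $I$, because the first leaves of $p$ and $p'$ do. Since $p'$ is not inner, these leaves include all those of the left child of $p$, and hence those of an $X$-node. Let that node derive $s_a$ instead. Then $z\in\Delta^*$ contains $a$.

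Let $y_0$ be the contributor's trace before the first leaf of $p$. The tuple $(y_0,\varepsilon,\varepsilon,z)$ satisfies (G1), and it satisfies (S1) by Lemma 4(2).

*Right children.* Symmetrically, each parent has its last leaf in $I$ and its first leaf before $I$, and the parents lie on one branch. There are at most $n$ labels and at most $2B$ windows. As $3nB>2nB$, two parents, $p$ above $p'$, have the same label $Z$ and have their first leaves in the same window $I'$. This window precedes $I$.

The part of the tree between them is a derivation $Z\Rightarrow^*yZz$. The leaves forming $y$ lie in $I'$. Those forming $z$ lie in $I$ and include all leaves of the right child of $p$. As before, we change the derivation below an $X$-node so that $z\in\Delta^*$ contains $a$.

Let $y_0$ be the contributor's trace before the first leaf of $p$, and let $y_1$ be the word derived at $p'$. Then $(y_0,y,y_1,z)$ satisfies (G2). There are two possibilities for $I'$.

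- If $I'$ is the window of a point, then $p$ and $p'$ have the same first leaf. So $y=\varepsilon$, and (S1) follows from Lemma 4(2).
- If $I'$ is large, let $i$ be one of its brackets. Lemma 4(1) gives $\mathrm{val}(y)\subseteq\mathrm{val}(u_i)$. The word $y_0$ ends no later than $I'$, and $y_1$ lies between the start of $I'$ and the end of $I$. So (S2) follows from Lemma 4(2) and 4(3). ∎
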